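\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\osc}{osc}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\title{Sharp Nonasymptotic Rates for Cooperative Learning\\ Over Time-Varying Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents that test finitely many hypotheses by combining Bayesian updates with geometric averaging of beliefs. They communicate over a $B$-strongly connected sequence of directed graphs, with weights at least $\eta$. Nedi\'c, Olshevsky and Uribe proved an explicit geometric bound for this rule. Under the same assumptions we prove a stronger bound, and we construct networks that match it. If every $B$ consecutive graphs are jointly strongly connected and $\eta\le1/n$, the worst-case rate is of order $\delta=\eta^{(n-2)B+1}/B$. The worst-case time needed to reach it with confidence $1-\rho$ is $\Theta(\delta^{-2}\log\frac1\rho)$ in general, but only $\Theta(\delta^{-1}\log\frac1{\delta\rho})$ when some hypothesis is true. The latter is roughly the square root of the known guarantee. For doubly stochastic weights we lower the transient from cubic to quadratic in $n$ and find the worst-case delay exactly.
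\end{abstract}

\section{Introduction}

Repeated averaging has served as a model of opinion formation since the work of DeGroot~\cite{deg74}. Non-Bayesian social learning~\cite{jad12} adds a stream of private observations to this model. It describes social and sensor networks in which the group can identify the best hypothesis although no single member can.

We study the log-linear rule, in which an agent takes a weighted geometric mean of the beliefs it receives and then applies Bayes' formula to its new signal. Two quantities measure the performance of the rule: the exponential rate at which inferior hypotheses are discarded, and the time after which this rate is in force with probability $1-\rho$.

For fixed graphs, rates were obtained in~\cite{lal18,sha16}. Nedi\'c, Olshevsky and Uribe~\cite[Theorem~2]{nou15} gave an explicit bound for time-varying directed graphs, and this is the theorem we improve. Their confidence time is inversely proportional to the square of the rate. Their bound also carries an offset proportional to the mixing time of the network, which produces a transient cubic in $n$ even for doubly stochastic weights. In~\cite{nou17} the same authors allowed conflicting local models for doubly stochastic weights, and both features remain there. In~\cite{nou17b} they gave Hellinger-type bounds for correctly specified models on a fixed doubly stochastic network.

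Other work changes the rule. The push-sum rule of~\cite{nou16} uses out-degrees to obtain a network-independent rate, but its confidence time contains the factor $n^{2nB}$. The min-rule of~\cite{mit21} has a larger rate still, and its guarantee is asymptotic. On fixed graphs, reweighted likelihoods attain the centralized error exponent~\cite{hua24}, and heterogeneous aggregation rules are analyzed in~\cite{ouk26}.

In this paper we keep the rule and the assumptions of~\cite{nou15} and determine the worst-case behavior of the rule. Our first result bounds the total weight that an agent has given to the signals of any other agent. Our main result turns it into a concentration bound that holds for all agents and all later times at once. When some hypothesis is true, this bound involves no mixing time, and its confidence time is inversely proportional to the first power of the rate. With equal weights the leading factor is $n^{(n-2)B+1}$, against $n^{2nB}$ in both~\cite{nou15} and~\cite{nou16}. For doubly stochastic weights we gain a factor $n$ in the transient and in the confidence time. Our third result supplies the lower bounds.

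Several tools are borrowed. Absolute probability sequences are used as Lyapunov weights in~\cite{tou14}. Time-uniform bounds from supermartingales are surveyed in~\cite{how20}, and Lemma~\ref{lem:mgf} is a standard type of estimate in the theory of fast rates~\cite{erv15}. Tracking sorted partial sums is the method of Lov\'asz and Simonovits~\cite{lov90}, and looking at the first step that crosses a cut comes from~\cite{ned09}. Quadratic mixing of lazy Metropolis weights is known when every graph is connected~\cite{cha20,shi21}. To treat $B>1$ we add a localization argument to the shortest-path estimate used in~\cite{non10} and the variance decay argument of~\cite{sau19}.

Section~\ref{sec:model} gives the model and states the three theorems. Section~\ref{sec:infl} proves the bounds on the weights, Section~\ref{sec:rate} proves the concentration bound, and Section~\ref{sec:worst} constructs the extremal networks. Section~\ref{sec:concl} lists what remains open.

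\subsubsection*{Notation}
Subscripts denote time and superscripts denote agents. Vectors are columns, a prime denotes transposition, and inequalities between vectors are entrywise. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$th unit vector, $\one$ for the all-ones vector, $\one_Y$ for the indicator of a set $Y$, and $u=\one/n$. We let $\osc(x)=\max_ix^i-\min_ix^i$ and $A_{k:t}=A_k\cdots A_t$, with $A_{t-1:t}=I$. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{Problem Setup and Main Results}\label{sec:model}

The agents form the set $V=\{1,\dots,n\}$, where $n\ge2$. At each time $k\ge1$, agent $i$ observes a signal $S_k^i$ drawn from an unknown distribution $f^i$ on a finite set. All signals are independent. For each hypothesis $\theta$ in a set $\Theta$ of size $m$, agent $i$ has a likelihood $l_i(\cdot|\theta)$. Starting from priors $\mu_0^i$, the beliefs evolve as
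\begin{equation}\label{eq:rule}
\mu_{k+1}^i(\theta)\ \propto\ l_i(S_{k+1}^i|\theta)\prod_{j=1}^n\mu_k^j(\theta)^{[A_k]_{ij}} .
\end{equation}
The graph at step $k$ is $\mathcal G_k=(V,E_k)$. We call the steps $bB,\dots,(b+1)B-1$ \emph{block} $b$. The following three assumptions are those of~\cite{nou15}.

\begin{assumption}\label{as:graph}
There are constants $\beta\ge\eta>0$ and an integer $B\ge1$ such that:
\begin{enumerate}
\item Each $A_k$ is row-stochastic, and for $i\ne j$ we have $[A_k]_{ij}>0$ exactly when $(j,i)\in E_k$.
\item Positive entries are at least $\eta$, and diagonal entries are at least $\beta$.
\item The union of the graphs in each block is strongly connected.
\end{enumerate}
\end{assumption}

One may always take $\beta=\eta$. Note that necessarily $\eta\le1/2$.

\begin{assumption}\label{as:opt}
With $d$ the Kullback--Leibler divergence, the set $\Theta^*=\bigcap_i\argmin_\theta d(f^i\|l_i(\cdot|\theta))$ is nonempty.
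\end{assumption}

\begin{assumption}\label{as:pos}
All priors are positive on $\Theta^*$, and all likelihoods are at least some $\alpha>0$.
\end{assumption}

We exclude the trivial case $\Theta^*=\Theta$ and fix $\theta^*\in\Theta^*$. For $\theta\notin\Theta^*$ let
\[
\varphi_k^i(\theta)=\log\frac{\mu_k^i(\theta)}{\mu_k^i(\theta^*)},\qquad
\cL_k^i(\theta)=\log\frac{l_i(S_k^i|\theta)}{l_i(S_k^i|\theta^*)},\qquad
H(\theta)=-\E[\cL_k(\theta)]\ge0 .
\]
Let $h=\min_{\theta\notin\Theta^*}\one'H(\theta)>0$, and let $L\le\log(1/\alpha)$ be a bound on all $|\cL_k^i(\theta)|$. The model is \emph{realizable} if $f^i=l_i(\cdot|\theta^*)$ for all $i$.

We measure the network by its \emph{cumulative influence matrix}
\[
W_k=\sum_{t=1}^kA_{k-1:t}.
\]
The entry $[W_k]_{ij}$ is the total weight of the signals of $j$ in the belief of $i$ at time $k$. Put
\[
D=(n-2)B+1,\qquad \epsilon=\eta\beta^{B-1}.
\]
Let $\chi=1$ if \emph{every} $B$ consecutive graphs have a strongly connected union, as happens when $B=1$ or the sequence has period $B$. Otherwise let $\chi=\min\{D,\beta^{1-B}\}$. Our first result is proved in Section~\ref{sec:infl}.

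\begin{theorem}\label{thm:infl}
Under Assumption~\ref{as:graph} there are stochastic vectors $\phi_k$ with $\phi_k'=\phi_{k+1}'A_k$ such that, for all $i,j,k$,
\begin{gather}
[W_k]_{ij}\ge\delta\,(k-\tau),\label{eq:infl}\\
\phi_k^i\ge\pi,\qquad\|\phi_k\|^2\le\sigma,\qquad\sum_{t=1}^k\|A_{k-1:t}'e_i-\phi_t\|^2\le\sigma\nu.\label{eq:aux}
\end{gather}
The constants may be chosen as follows.

\noindent(1) For general weights,
\[
\delta=\frac{\eta\,\epsilon^{n-2}}{B\chi}\ge\frac{\eta^D}{B\chi},\qquad\tau=2BD,\qquad\pi=\epsilon^n,\qquad\sigma=1,\qquad\nu=2nB\epsilon^{-n/2}.
\]
(2) For doubly stochastic weights,
\[
\delta=\pi=\sigma=\frac1n,\qquad\tau=\frac{B(n^2-1)}{6\eta}+B-1,\qquad\nu=\frac{Bn^2}{\eta}.
\]
(3) For undirected graphs with lazy Metropolis weights, that is, $[A_k]_{ij}=1/(2\max\{d_k^i,d_k^j\})$ on each edge, where $d_k^i$ is the degree of $i$,
\[
\delta=\pi=\sigma=\frac1n,\qquad\tau=1100Bn^2,\qquad\nu=\tau\log(n+1).
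\]
\end{theorem}

The delay $\tau$ is polynomial in case (1), although the mixing time can be exponential. We now state the main result, whose proof is in Section~\ref{sec:rate}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:graph}--\ref{as:pos} hold, let $\rho\in(0,1)$, and take the constants from any applicable case of Theorem~\ref{thm:infl}. Put
\[
\gamma_1=\max_{i,\ \theta\notin\Theta^*}\varphi_0^i(\theta),\qquad\gamma_2=\delta h,\qquad Q=\frac{128\,\sigma L^2}{\gamma_2^2}.
\]
With probability at least $1-\rho$, simultaneously for all $k\ge N(\rho)$, all $i$ and all $\theta\notin\Theta^*$,
\begin{equation}\label{eq:main}
\mu_k^i(\theta)\le\frac{\mu_k^i(\theta)}{\mu_k^i(\theta^*)}\le\exp\Big(-\frac k2\gamma_2+\gamma_1\Big),
\end{equation}
where $N(\rho)$ may be chosen as follows.

\noindent(a) For every model,
\[
N(\rho)=4\tau+Q\log\frac{2m}\rho+\sqrt{Q\nu\log\frac{4mn\nu}\rho}.
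\]
(b) For a realizable model,
\[
N(\rho)=3\tau+\frac{8(L+2)}{\gamma_2}\log\frac m{\pi\rho}.
\]
Part (b) allows arbitrary dependence among the signals observed at the same time. In cases (2) and (3) it also allows $A_k$ to be chosen as a function of all signals up to time $k$.
\end{theorem}

The offset $\gamma_1$ depends only on the priors and vanishes when they are uniform.

The last theorem, proved in Section~\ref{sec:worst}, gives lower bounds. A \emph{simple model} has $\Theta=\{\theta^*,\theta\}$, uniform priors, binary signals, $\alpha=1/4$, $L=1$ and $0.4\le h\le1$. We say that the network \emph{errs} at time $k$ if $\mu_k^i(\theta)\ge1/2$ for some $i$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $n\ge12$, $B\ge1$ and $\rho\le e^{-5}$.

\noindent(1) Let $\beta=\eta\le1/n$ and $\delta=\eta^D/B$. Each statement below holds for some simple model and some sequence satisfying Assumption~\ref{as:graph} with $\chi=1$.
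\begin{itemize}
\item[(i)] $\varphi_k^1(\theta)\ge-3\delta hk$ for all $k$.
\item[(ii)] With probability greater than $\rho$, the network errs at some $k\ge c\,\delta^{-2}\log\frac1\rho$.
\item[(iii)] The model is realizable and, with probability greater than $\rho$, the network errs at some $k\ge c\,\delta^{-1}\log\frac1{\delta\rho}$.
\end{itemize}
(2) Let $\eta\le1/3$, and consider doubly stochastic sequences satisfying Assumption~\ref{as:graph}.
\begin{itemize}
\item[(iv)] The value of $\tau$ in Theorem~\ref{thm:infl}(2) is the smallest for which \eqref{eq:infl} always holds with $\delta=1/n$.
\item[(v)] For some sequence and some simple model, \eqref{eq:main} fails whenever $1\le k<B(n^2-1)/(12\eta)$. For $\eta=1/4$ this sequence has lazy Metropolis weights.
\item[(vi)] For some simple model and every sequence, with probability greater than $\rho$ the network errs at some $k\ge c\,n\log\frac1\rho$.
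\end{itemize}
\end{theorem}

Table~\ref{tab} compares the bounds for simple models. The bound of~\cite{nou15} is nontrivial only after its offset has been overcome, so its entries include that time. The new entries follow by substitution in Theorem~\ref{thm:main}, using $\sqrt{xy}\le x+y$ for the last term in (a). By Theorem~\ref{thm:lower}, the first three are exact worst-case orders in the range of that theorem. The fourth is exact for fixed $\rho$, and within a factor $\sqrt{\log n}$ for all $\rho$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Setting & Order of the time in~\cite{nou15} & Order of $N(\rho)$ here\\
\hline
General & $\eta^{-2nB}(nB+n^2\ell)$ & $B^2\eta^{-2D}\,\ell$\\
General, realizable & $\eta^{-2nB}(nB+n^2\ell)$ & $B\eta^{-D}\,(D\log\frac1\eta+\ell)$\\
Doubly stochastic & $Bn^3/\eta+n^2\ell$ & $Bn^2/\eta+n\ell$\\
Lazy Metropolis & $n^3+n^2\ell$ \ ($B=1$, cf.~\cite{nou17}) & $Bn^2+n\ell+\sqrt{Bn^3\ell\log n}$\\
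\hline
\end{tabular}
\caption{Learning times, with $\ell=\log(1/\rho)$, $\beta=\eta$, and $\chi=1$ in the first two rows. The general rate improves from order $\eta^{nB}/n$ to order $\eta^D/B$.}\label{tab}
\end{table}

Keeping $\beta$ separate from $\eta$ has a practical consequence. Suppose that each agent retains weight at least $B/(B+1)$ and splits $1/(B+1)$ equally among its in-neighbors. Then one can take $\epsilon\ge1/(en(B+1))$. For fixed $n$, both $1/\gamma_2$ and $N(\rho)$ are then polynomial in $B$, while the bounds in~\cite{nou15,nou16} are exponential in $B$.

\section{Cumulative Influence of the Agents}\label{sec:infl}

This section proves Theorem~\ref{thm:infl}. Fix $i$ and $k$, and write $p_t=A_{k-1:t}'e_i$. The number of whole blocks among the steps $t,\dots,k-1$ is
\[
r(t)=\max\{0,\lfloor k/B\rfloor-\lceil t/B\rceil\}.
\]
As $t$ runs from $1$ to $k$, this number takes each positive value at most $B$ times and the value $0$ at most $2B-1$ times. Hence, for any $a_r\ge0$,
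\begin{equation}\label{eq:count}
\sum_{t=1}^ka_{r(t)}\le(B-1)a_0+B\sum_{r\ge0}a_r .
\end{equation}

We begin with two lemmas for general weights. The first is standard.

\begin{lemma}\label{lem:grow}
Every row and every column of the product of $r$ consecutive blocks has at least $\min\{r+1,n\}$ entries that are at least $\epsilon^r$.
\end{lemma}
\begin{proof}
The product $M$ of one block has $[M]_{ab}\ge\epsilon$ if $a=b$ or if $(b,a)$ is an edge of that block. In each block, every nonempty proper subset of $V$ has an incoming and an outgoing edge. The claim follows by induction on $r$.
\end{proof}

Fix an agent $j$, and call a time $t$ \emph{quick} if column $j$ of $A_{t+D-1:t}$ is positive.

\begin{lemma}\label{lem:quick}
Any $D$ consecutive blocks contain a quick time. If every $B$ consecutive graphs have a strongly connected union, then every block contains one.
\end{lemma}
\begin{proof}
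In each block $b$ choose a step $t_b$ at which $j$ has an out-neighbor other than itself. For $s>t_b$ let $\cR_b(s)$ be the support of column $j$ of $A_{s-1:t_b}$. This set has at least two elements. Since the diagonals are positive, it is nondecreasing in $s$ and nonincreasing in $b$. Until it equals $V$, it grows during every interval whose union graph is strongly connected. This proves the second claim and the case $n=2$. It also shows that
\begin{equation}\label{eq:full}
\cR_b\big((b+n-1)B\big)=V .
\end{equation}

Let $n\ge3$, and consider the $D$ blocks $b_0,\dots,b_0+B(n-2)$. The offsets $t_b-bB$ take at most $B$ values, so they cannot increase strictly along the $B+1$ indices $b_0,\,b_0+(n-2),\dots,\,b_0+B(n-2)$. Thus there is an index $a$, with $a$ and $a+n-2$ in this list, such that
\[
s:=t_{a+n-2}+1\le t_a+D .
\]
If $\cR_a(s)=V$, then $t_a$ is quick. Otherwise the $n-1$ nested sets $\cR_a(s),\dots,\cR_{a+n-2}(s)$ have sizes in $\{2,\dots,n-1\}$, so $\cR_b(s)=\cR_{b+1}(s)$ for some $b$ with $a\le b<a+n-2$. These two sets remain equal at all later times. Since $s\le(b+n-1)B$, Eq.~\eqref{eq:full} gives $\cR_{b+1}((b+n-1)B)=V$. Finally $(b+n-1)B-t_{b+1}\le(n-2)B$, so $t_{b+1}$ is quick.
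\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infl}, case (1)]
If $t$ is quick, every agent is reached from $j$ by a walk of $D$ steps that starts at time $t$. Replacing cycles by waiting, we may assume that the walk changes node at most $n-1$ times. Its weight is then at least $\eta^{n-1}\beta^{D-n+1}=\eta\epsilon^{n-2}$. Multiplying on the left by a row-stochastic matrix preserves a lower bound on a column, so $[A_{k-1:t}]_{ij}\ge\eta\epsilon^{n-2}$ for all $k\ge t+D$.

Suppose that any $g$ consecutive blocks contain a quick time, where $g\in\{1,D\}$. Grouping the blocks from block $1$ onward, we see that the number of quick times in $[1,k-D]$ is at least
\[
\Big\lfloor\frac{k-B-D+1}{gB}\Big\rfloor\ge\frac{k-2BD}{gB}.
\]
This proves \eqref{eq:infl} with $g$ in place of $\chi$. By Lemma~\ref{lem:grow}, each $t=bB$ with $b\ge1$ and $(b+n-1)B\le k$ contributes at least $\epsilon^{n-1}$. Hence also $[W_k]_{ij}\ge\epsilon^{n-1}(k-nB)/B$. As $n\le2D$, this proves \eqref{eq:infl} with $\beta^{1-B}$ in place of $\chi$.

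Choose a subsequence of $K$ along which $u'A_{K:t}$ converges for every $t$, and call the limit $\phi_t'$. Then $\phi_t'=\phi_s'A_{s-1:t}$ for all $s\ge t$. For $s=(\lceil t/B\rceil+n-1)B$, all entries of $A_{s-1:t}$ are at least $\epsilon^{n-1}\beta^{B-1}\ge\epsilon^n$. Thus $\phi_t^i\ge\epsilon^n$, and clearly $\|\phi_t\|^2\le1$.

Half the largest $\ell_1$ distance between two rows of a stochastic matrix is a submultiplicative quantity~\cite{sen06}. Let $q=\lfloor n/2\rfloor$. By Lemma~\ref{lem:grow}, any two rows of a product of $q$ blocks are both at least $\epsilon^q$ in some common column, so for such a product this quantity is at most $1-\epsilon^q$. Since $\phi_t'$ is a convex combination of the rows of $A_{k-1:t}$,
\[
\|p_t-\phi_t\|^2\le\|p_t-\phi_t\|_1\le2(1-\epsilon^q)^{\lfloor r(t)/q\rfloor}.
\]
By \eqref{eq:count}, the sum over $t$ is at most $2B(1+q\epsilon^{-q})\le\nu$.
\end{proof}

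In the other two cases we take $\phi_k=u$, which gives $\pi=\sigma=1/n$. Let $F_x(s)$ be the sum of the $s$ largest entries of $x$, with $F_x(0)=0$. As a function of $x$ it is subadditive and positively homogeneous, and a doubly stochastic matrix cannot increase it. The next lemma compares a whole block with one averaging step on a path.

\begin{lemma}\label{lem:path}
In case (2), let $M$ be the transpose of the product of one block. For all $x$ and $1\le s<n$,
\[
F_{Mx}(s)\le(1-2\eta)F_x(s)+\eta F_x(s-1)+\eta F_x(s+1).
\]
\end{lemma}
\begin{proof}
Let $Y$ index $s$ largest entries of $x$. Let $g=2F_x(s)-F_x(s-1)-F_x(s+1)\ge0$, which is the gap between the $s$th and $(s+1)$st largest entries. Write $x=g\one_Y+z$. The set $Y$ also indexes $s$ largest entries of $z$, so $F_z(s)=F_x(s)-gs$. Therefore
\[
F_{Mx}(s)\le gF_{M\one_Y}(s)+F_x(s)-gs,
\]
and it suffices to show that $F_{M\one_Y}(s)\le s-\eta$.

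Apply the factors of $M$ to $\one_Y$ in turn. By strong connectivity some factor changes this vector. Let $y$ be the result of the first such factor. It has entries in $[0,1]$ and sum $s$. Since $y\ne\one_Y$, it has a positive entry outside $Y$, and that entry is at least $\eta$. Its entries in $Y$ are at least $\eta$ because of the diagonal. So $y$ has $s+1$ entries that are at least $\eta$, which gives $F_y(s)\le s-\eta$. The remaining factors do not increase this value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infl}, case (2)]
For a stochastic vector $p$ let $G_p(s)=F_p(s)-s/n$. This vanishes at $s=0$ and $s=n$, and we regard it as a vector indexed by $1\le s<n$. For a unit vector it equals $G_0(s)=1-s/n$.

Let $\Gamma$ be the $(n-1)\times(n-1)$ tridiagonal matrix with diagonal entries $1-2\eta$ and off-diagonal entries $\eta$. It is nonnegative and has spectral radius less than one. Lemma~\ref{lem:path} gives $G_{p_t}\le\Gamma^{r(t)}G_0$. The function
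\[
U(s)=\frac{s(n-s)(2n-s)}{6\eta n}
\]
vanishes at $0$ and $n$ and has second difference $-(1-s/n)/\eta$. Hence $U-\Gamma U=G_0$, that is,
\begin{equation}\label{eq:green}
\sum_{r\ge0}\Gamma^rG_0=U .
\end{equation}
Every stochastic $p$ satisfies $1/n-p^j\le G_p(n-1)$ and $\|p-u\|^2\le\max_jp^j-1/n=G_p(1)$. By \eqref{eq:count} and \eqref{eq:green},
\[
\frac kn-[W_k]_{ij}\le\frac{B-1}n+BU(n-1)=\frac\tau n,\qquad
\sum_{t=1}^k\|p_t-u\|^2\le B+BU(1)\le\frac{Bn}\eta .\qedhere
\]
\end{proof}

For Metropolis weights $\eta$ can be of order $1/n$, so case (2) would lose a factor $n$. The following lemma avoids this loss even when no single graph is connected.

\begin{lemma}\label{lem:metro}
Let $x_1,\dots,x_B$ be obtained from $x_0$ by applying, in turn, the lazy Metropolis matrices of $B$ graphs whose union is connected. Then
\[
\|x_0\|^2-\|x_B\|^2\ge\frac{\osc(x_0)^2}{432\,n}.
\]
\end{lemma}
\begin{proof}
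Assume that $\osc(x_0)>0$. For real $y$ define
\[
\kappa_t(y)=\sum_i(x_0^i-y)^+-\sum_i(x_t^i-y)^+ .
\]
By convexity and double stochasticity, $\kappa_t(y)$ is nonnegative and nondecreasing in $t$. It vanishes for $y$ outside the range of $x_0$. Let $\omega$ be a $C^1$ function with piecewise constant second derivative. Since $\one'x_t=\one'x_0$, Taylor's formula with integral remainder gives
\begin{equation}\label{eq:taylor}
\sum_i\omega(x_0^i)-\sum_i\omega(x_t^i)=\int\omega''(y)\kappa_t(y)\,dy .
\end{equation}
Define the measure $\Delta(J)=2\int_J\kappa_B$. Taking $\omega(y)=y^2$ shows that $\Delta(\mathbb R)=\|x_0\|^2-\|x_B\|^2$.

\emph{One component.} Let $C$ be a connected component of the graph that takes $x_t$ to $x_{t+1}$. Let $I=[\min_Cx_t,\max_Cx_t]$, and suppose that its length $|I|$ is positive. The restriction $A$ of the weight matrix to $C$ is symmetric with spectrum in $[0,1]$, so $A^2\preceq A$. The squared norm on $C$ therefore drops by at least $\sum[A]_{ab}(x_t^a-x_t^b)^2$, where the sum is over the edges of $C$.

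Take a shortest path from a minimizer of $x_t$ on $C$ to a maximizer. Each node of $C$ is adjacent to at most three nodes of this path, so the degrees along it sum to at most $3|C|$. The reciprocal weights of its edges thus sum to at most $12|C|$. By the Cauchy--Schwarz inequality the drop is at least $|I|^2/(12|C|)$.

Each component contributes a nonnegative term to $\kappa_{t+1}-\kappa_t$. The term of $C$ is supported on $I$, and twice its integral is the drop just estimated. Hence
\begin{equation}\label{eq:comp}
\Delta(I)\ge\frac{|I|^2}{12|C|}.
\end{equation}

\emph{Localization.} Let $J$ be the closed interval with the same center as $I$ and length $3|I|$. Let $n_J$ be the number of entries of $x_0$ in $J$, and suppose that $n_J\ge1$. We claim that
\begin{equation}\label{eq:local}
\Delta(J)\ge\frac{|I|^2}{12\,n_J}.
\end{equation}
This is clear if $\Delta(J)\ge|I|^2/2$. Otherwise take $\omega\colon\mathbb R\to[0,1]$ equal to $1$ on $I$ and to $0$ outside $J$, with $|\omega''|\le4/|I|^2$. Two parabolic arcs on each side of $I$ give such a function. By \eqref{eq:taylor},
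\[
|C|\le\sum_i\omega(x_t^i)\le n_J+\frac{2\Delta(J)}{|I|^2}<n_J+1 .
\]
Thus $|C|\le n_J$, and \eqref{eq:comp} gives \eqref{eq:local}.

\emph{Covering.} Let $y<y'$ be consecutive distinct values of $x_0$. Consider the first graph with an edge between $\{i:x_0^i\ge y'\}$ and its complement. Until that graph is applied, the values on the two sides stay at least $y'$ and at most $y$, respectively. The component containing this edge therefore has $I\supseteq[y,y']$, and in particular $n_J\ge1$.

The intervals $J$ obtained in this way cover the range of $x_0$. In a minimal subcover no point lies in more than two intervals. For such a subcover, $\sum n_J\le2n$ and $\sum|I|\ge\osc(x_0)/3$. By \eqref{eq:local} and the Cauchy--Schwarz inequality,
\[
2\Delta(\mathbb R)\ge\sum\Delta(J)\ge\frac{(\osc(x_0)/3)^2}{24\,n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infl}, case (3)]
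Let $R=432n^2$. For a stochastic vector $p$, the quantity $v=\|p-u\|^2$ satisfies $v\le1$, $v\le\osc(p)$ and $v\le n\osc(p)^2/4$. No step increases $v$. By Lemma~\ref{lem:metro}, a whole block, applied in either order, lowers it by at least $\max\{nv^2,4v\}/R$. In particular, each block raises $1/v$ by at least $n/R$. After $r$ blocks we therefore have $v\le v_r$, where
\[
v_r=\frac R{R+nr}\quad(r<R),\qquad v_r=\frac1n\Big(1-\frac4R\Big)^{r-R}\quad(r\ge R).
\]
By \eqref{eq:count},
\[
n\sum_{t=1}^k\|p_t-u\|^2\le B\big(2n+R\log(n+1)+R/4\big)\le\nu .
\]
Next write $A_{k-1:t}=M_2M_1$, where each factor contains at least $\lfloor r(t)/2\rfloor$ whole blocks. Then
\[
\big|[A_{k-1:t}]_{ij}-1/n\big|=\big|(M_2'e_i-u)'(M_1e_j-u)\big|\le v_{\lfloor r(t)/2\rfloor}.
\]
Since the entries are nonnegative, $1-n[A_{k-1:t}]_{ij}\le\min\{1,nv_{\lfloor r(t)/2\rfloor}\}$. Using \eqref{eq:count} again, we obtain $k-n[W_k]_{ij}\le B+2B(R+R/4)\le\tau$.
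\end{proof}

\section{Non-Asymptotic Rate of Convergence}\label{sec:rate}

We now prove Theorem~\ref{thm:main}. We use two classical facts; see~\cite{how20}. \emph{Ville's inequality} says that a nonnegative supermartingale started at $1$ ever reaches a level $x>0$ with probability at most $1/x$. \emph{Hoeffding's lemma} says that a centered variable $X$ with values in an interval of length $2L$ satisfies $\E e^{\lambda X}\le e^{\lambda^2L^2/2}$ for all real $\lambda$.

For realizable models we need one more estimate. It shows that the noise of an agent is controlled by the information of that same agent.

\begin{lemma}\label{lem:mgf}
Let $|X|\le L$ and $\E e^X=1$, and put $\lambda=1/(2L+4)$. Then $\E e^{\lambda X}\le\exp(\frac34\lambda\,\E X)$.
\end{lemma}
\begin{proof}
Let $\Psi(x)=e^x-1-x$. For $x\ge0$ the power series gives $\Psi(\lambda x)\le\lambda^2\Psi(x)$. For $-L\le x\le0$ we have $\Psi(\lambda x)\le\lambda^2x^2/2$. For such $x$, the inequality $e^{-y}\ge(2-y)/(2+y)$, valid for $y\ge0$, gives $\Psi(x)\ge x^2/(2+L)$. In both cases
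\[
\Psi(\lambda x)\le\lambda^2(1+L/2)\Psi(x)=\tfrac\lambda4\Psi(x).
\]
Since $\E\Psi(X)=-\E X$, we get $\E e^{\lambda X}=1+\lambda\E X+\E\Psi(\lambda X)\le1+\frac34\lambda\,\E X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\theta\notin\Theta^*$ and drop it from the notation. Eq.~\eqref{eq:rule} gives $\varphi_{k+1}=A_k\varphi_k+\cL_{k+1}$. Hence
\[
\varphi_k\le\gamma_1\one+\psi_k,\qquad\text{where }\psi_k=\sum_{t=1}^kA_{k-1:t}\cL_t .
\]
It suffices to show that, with probability at least $1-\rho/m$, we have $\psi_k^i\le-k\gamma_2/2$ for all $i$ and all $k\ge N=N(\rho)$. Since $H\ge0$, Eq.~\eqref{eq:infl} yields
\begin{equation}\label{eq:drift}
[W_kH]^i\ge\gamma_2(k-\tau)\qquad\text{for }k\ge\tau .
\end{equation}

\emph{Part (a).} Let $X_t=\cL_t+H$, and write
\[
\psi_k^i=-[W_kH]^i+\xi_k+\zeta_k^i,\qquad
\xi_k=\sum_{t=1}^k\phi_t'X_t,\qquad
\zeta_k^i=\sum_{t=1}^k(A_{k-1:t}'e_i-\phi_t)'X_t .
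\]
By independence, Hoeffding's lemma and \eqref{eq:aux}, the process $\exp(\lambda\xi_k-\lambda^2\sigma L^2k/2)$ is a supermartingale. Take $\lambda=\gamma_2/(8\sigma L^2)$. By Ville's inequality, with probability at least $1-\rho/(2m)$,
\[
\xi_k\le\frac{\gamma_2}{16}\Big(k+Q\log\frac{2m}\rho\Big)\le\frac{\gamma_2k}8\qquad\text{for all }k\ge N.
\]
In the same way $\E e^{\lambda\zeta_k^i}\le e^{\lambda^2L^2\sigma\nu/2}$ for every $\lambda$, so $\PP(\zeta_k^i>\gamma_2k/8)\le e^{-k^2/(Q\nu)}$. We have $k^2\ge N^2+2N(k-N)$, $N\ge Q$ and $\nu\ge1$. Therefore
\[
\sum_{k\ge N}e^{-k^2/(Q\nu)}\le e^{-N^2/(Q\nu)}\Big(1+\frac{Q\nu}{2N}\Big)\le\frac\rho{4mn\nu}\cdot2\nu=\frac\rho{2mn}.
\]
Now sum over $i$. Outside an event of probability $\rho/m$, Eq.~\eqref{eq:drift} and $N\ge4\tau$ give $\psi_k^i\le(-\frac34+\frac18+\frac18)\gamma_2k$ for all $i$ and all $k\ge N$.

\emph{Part (b).} Let $\lambda=1/(2L+4)$ and $Z_k^i=\exp(\lambda\psi_k^i+\frac34\lambda[W_kH]^i)$. From $W_{k+1}=A_kW_k+I$ we get
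\[
Z_{k+1}^i=\exp\big(\lambda\cL_{k+1}^i+\tfrac34\lambda H^i\big)\prod_j(Z_k^j)^{[A_k]_{ij}} .
\]
Realizability gives $\E\exp(\cL_{k+1}^i)=1$, so the first factor has mean at most one by Lemma~\ref{lem:mgf}. Let $\mathcal F_k$ be generated by the signals up to time $k$. The inequality between geometric and arithmetic means gives $\E[Z_{k+1}\mid\mathcal F_k]\le A_kZ_k$. Hence $\phi_k'Z_k$ is a nonnegative supermartingale started at $1$.

By Ville's inequality, with probability at least $1-\rho/m$ we have $\pi Z_k^i\le\phi_k'Z_k\le m/\rho$ for all $i$ and $k$. On this event \eqref{eq:drift} gives, for $k\ge N$,
\[
\psi_k^i\le-\tfrac34\gamma_2(k-\tau)+(2L+4)\log\frac m{\pi\rho}\le-\tfrac12\gamma_2k .
\]
Only independence over time was used. In cases (2) and (3) the vector $\phi_k=u$ does not depend on the sequence, and \eqref{eq:infl} holds for every realization of it. So there the argument also applies when $A_k$ is $\mathcal F_k$-measurable.
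\end{proof}

In cases (2) and (3), part (a) extends to the conflicting models of~\cite{nou17}. There $\Theta^*$ minimizes the sum of the divergences, and $H$ may have negative entries. The numbers $[W_k]_{ij}-(k-\tau)/n$ are nonnegative and sum over $j$ to $\tau$. Hence $[W_kH]^i\ge\gamma_2(k-\tau)-\tau L$ for $k\ge\tau$, and the proof goes through with $4\tau(1+L/\gamma_2)$ in place of $4\tau$. This term is smaller by a factor of order $\log n$ than the transient in~\cite[Theorem~2]{nou17}.

\section{Worst-Case Networks}\label{sec:worst}

This section proves Theorem~\ref{thm:lower}. Signals take the values $\pm1$. Agent $i$ has a \emph{strength} $z_i\in[0,1]$ and likelihoods
\[
l_i(s|\theta)=\frac1{1+e^{-z_is}},\qquad l_i(s|\theta^*)=\frac1{1+e^{z_is}},
\]
so that $\cL_k^i=z_iS_k^i$. Then $H^i=0$ if the signals are fair coins, $H^i=z_i$ if they always equal $-1$, and $H^i=z_i\tanh(z_i/2)$ if $f^i=l_i(\cdot|\theta^*)$. We always take $z_n=1$. Agents that are not mentioned have strength $0$ and fair signals. Put $q=\lfloor\frac15\log\frac1\rho\rfloor\ge1$, so that $e^{-5q}\ge\rho$.

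\begin{lemma}\label{lem:anti}
Let $S_1,\dots,S_{qg}$ be independent fair signs, and let $w_t\ge w>0$ for all $t$. Then
\[
\PP\Big(\sum_tw_tS_t\ge\tfrac12qw\sqrt g\Big)\ge(3/32)^q .
\]
\end{lemma}
\begin{proof}
Split the sum into $q$ groups of $g$ terms. Each group sum $Y$ is symmetric, with $\E Y^2\ge w^2g$ and $\E Y^4\le3(\E Y^2)^2$. The Paley--Zygmund inequality gives $\PP(Y^2\ge\frac14\E Y^2)\ge\frac3{16}$, so $\PP(Y\ge\frac12w\sqrt g)\ge\frac3{32}$. The groups are independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
Call a step \emph{active} if it is a multiple of $B$. The \emph{hub weights} are a periodic version of the winning streak chain~\cite{lev17}:
\begin{itemize}
\item at every step, each agent $i\ge2$ gives weight $\eta$ to itself;
\item at active steps, each agent $i<n$ gives weight $\eta$ to agent $i+1$;
\item all remaining weight in each row goes to agent $1$.
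\end{itemize}
The graph of an active step is strongly connected, so $\chi=1$. Every entry of the first column is at least $1-2\eta\ge5/6$.

The entry $[W_k]_{in}$ is the expected number of visits to $n$ by the Markov chain that starts at $i$ and moves according to $A_{k-1},A_{k-2},\dots,A_1$. This chain leaves node $1$ only at active steps, with probability $\eta$. Having just arrived at a node $a$ with $1<a<n$, it reaches $a+1$ before node $1$ with probability at most $\sum_{r\ge1}\eta^{rB}$. Once at $n$, it makes on average at most $1/(1-\eta)$ visits before returning to $1$. There are at most $k/B$ active steps among $1,\dots,k-1$, and $(1-1/n)^{-(n-1)}<3$. Hence
\begin{equation}\label{eq:hub}
[W_k]_{1n}\le\frac kB\cdot\eta\Big(\frac{\eta^B}{1-\eta^B}\Big)^{n-2}\frac1{1-\eta}\le3\delta k .
\end{equation}

\emph{Statement (i).} Let agent $n$ always observe $-1$. Then $h=1$ and $\varphi_k^1=-[W_k]_{1n}$.

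\emph{Statement (ii).} Let $f^n=l_n(\cdot|\theta^*)$, and give agent $1$ strength $z\in\{1,\sqrt\delta\}$. Put $g=\lfloor z^2/(144\delta^2)\rfloor\ge1$ and $k=qg$. The weights $w_t=[A_{k-1:t}]_{11}$ are at least $1/2$, and by \eqref{eq:hub},
\[
\varphi_k^1\ge z\sum_{t=1}^kw_tS_t^1-3\delta k .
\]
Since $z\sqrt g/4\ge3\delta g$, the network errs at time $k$ on the event $\mathcal E=\{\sum_tw_tS_t^1\ge q\sqrt g/4\}$. Let $\PP_0$ be the law under which the signals of agent $1$ are fair. Lemma~\ref{lem:anti} gives $\PP_0(\mathcal E)\ge(3/32)^q>\rho$. Taking $z=1$ and fair signals proves (ii).

\emph{Statement (iii), the term $\log(1/\rho)$.} In the same construction take $z=\sqrt\delta$ and $f^1=l_1(\cdot|\theta^*)$. This model is realizable. For the first $k$ signals of agent $1$,
\[
\E_0\Big[\frac{d\PP_0}{d\PP}\Big]=\cosh^{2k}(z/2)\le e^{kz^2/4}\le e^{q/576}.
\]
The Cauchy--Schwarz inequality gives $\PP(\mathcal E)\ge\PP_0(\mathcal E)^2e^{-q/576}>e^{-5q}\ge\rho$. Here $k$ is of order $\delta^{-1}\log(1/\rho)$.

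\emph{Statement (iii), the term $\log(1/\delta)$.} Now only agent $n$ has positive strength, and $f^n=l_n(\cdot|\theta^*)$. We run the hub weights for a long time. After that we repeatedly isolate agent $n$, almost completely, until it meets a run of misleading signals. Put
\[
T=\big\lfloor\log_8(\eta^{B-D}/36)\big\rfloor,\qquad K=T\lfloor1/(24\delta)\rfloor .
\]
Then $T$ is of order $\log(1/\delta)$. Also $T\le\frac12nB\log(1/\eta)\le B/(4\eta^2)$.

Use the hub weights at all steps before $K$ and at all multiples of $T$. At the other steps, change only the last two rows, as follows. At an inactive step they are rows of the identity. At an active step, agent $n-1$ gives weights $\eta,\eta,1-2\eta$ to agents $1,n-1,n$, and agent $n$ gives weights $\eta,1-\eta$ to agents $n-1,n$. The active graphs are still strongly connected.

Fix $k=K+rT$ with $1\le r\le4^T$, and follow the chain from node $n$. Its first $T-1$ steps use the changed rows. During these steps it is at $n-1$ with probability at most $\eta$. So at each active step it leaves $\{n-1,n\}$ with probability at most $\eta^2$. Consequently
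\begin{equation}\label{eq:recent}
[A_{k-1:t}]_{nn}\ge1-\eta-\eta^2(T/B+1)\ge\tfrac12\qquad\text{for }k-T<t\le k .
\end{equation}

We next bound $\sum_{t\le k-T}[A_{k-1:t}]_{nn}$. Any $T$ consecutive steps include one with hub weights, so from any node the chain spends on average at most $T/(1-2\eta)\le3T/2$ time units before it is at node $1$. The visits to $n$ at times $t\le k-T$ are of three kinds.
\begin{itemize}
\item Visits before the chain is first at node $1$, counting from time $k-T$. Step $k-T$ has hub weights, so these contribute at most $2\eta\cdot3T/2\le T/4$.
\item Visits during excursions that leave node $1$ at a step $\ge K$. There are at most $T4^T\le8^T$ such steps. As in \eqref{eq:hub}, each starts an excursion that reaches $n-1$ with probability at most $3\eta^{D-B}$. These visits contribute at most $8^T\cdot3\eta^{D-B}\cdot3T/2\le T/8$.
\item Visits during excursions that leave node $1$ at a step $<K$. These excursions see only hub weights, so by \eqref{eq:hub} they contribute at most $3\delta K\le T/8$.
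\end{itemize}
The total is at most $T/2$. Together with \eqref{eq:recent}, this shows that $\varphi_k^n\ge0$ whenever the last $T$ signals of agent $n$ all equal $+1$. These events, one for each $r$, are independent and have probability $(1+e)^{-T}\ge4^{-T}$. At least one occurs with probability at least $1-1/e>\rho$. The network then errs after time $K$, which is of order $\delta^{-1}\log(1/\delta)$. Choosing the better of the two realizable constructions proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Let $P$ be the symmetric stochastic matrix with weight $\eta$ on each edge of the path $1,2,\dots,n$. For $\eta=1/4$ it is the lazy Metropolis matrix of the path. If a stochastic vector $p$ has nonincreasing entries, then so does $Pp$, and $G_{Pp}=\Gamma G_p$. Hence $[P^r]_{1n}$ is the smallest entry of the first row of $P^r$, and
\[
1/n-[P^r]_{1n}=(\Gamma^rG_0)(n-1).
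\]
Use $P$ at the first step of each block and the identity at all other steps.

\emph{Statement (iv).} In a single block $b\ge1$, move $P$ to the last step, and take $k=bB+B-1$. Then $A_{k-1:t}=P^{r(t)}$ for all $1\le t\le k$, so
\[
\frac kn-[W_k]_{1n}=\frac{B-1}n+B\sum_{r=0}^{b-1}(\Gamma^rG_0)(n-1).
\]
By \eqref{eq:green}, the right side tends to $\tau/n$ as $b\to\infty$.

\emph{Statement (v).} The vector $x^i=i(i-1)$ satisfies $Px\le x+2\eta\one$ and $\one'x=n(n^2-1)/3$. Hence $[P^r]_{1n}\,n(n^2-1)/3\le[P^rx]^1\le2\eta r$. Each product $A_{k-1:t}$ with $t\ge1$ contains at most $k/B$ factors $P$. Let agent $n$ always observe $-1$, so that $\gamma_2=1/n$. For $k$ in the stated range,
\[
-\varphi_k^1=[W_k]_{1n}\le\frac{6\eta k^2}{Bn(n^2-1)}<\frac k{2n}.
\]

\emph{Statement (vi).} Give every agent strength $1$. Let agent $n$ always observe $-1$, and let the others observe fair signs. For any doubly stochastic sequence, $\one'\varphi_k+k$ is a sum of $k(n-1)$ independent fair signs. Take $g=\lfloor(n-1)/4\rfloor$ and $k=qg$. By Lemma~\ref{lem:anti}, with probability greater than $\rho$ this sum is at least $\frac12q\sqrt{g(n-1)}\ge k$. In that case $\varphi_k^i\ge0$ for some $i$.
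\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

We have determined how the rate and the learning time of the log-linear rule depend, in the worst case, on the network and on the confidence level. On general directed sequences the inverse square of the rate is the price of misspecification. For realizable models the inverse first power suffices, together with a logarithmic factor that cannot be removed. On doubly stochastic sequences the network adds only a quadratic transient, and the path has the largest possible delay.

Some gaps remain. When connectivity is assumed only on aligned blocks, our upper and lower bounds on the general rate differ by a factor of order $\chi\le D$. The general lower bounds require $\eta\le1/n$. For Metropolis weights a factor of at most $\sqrt{\log n}$ is undecided when $\rho$ is very small. Finally, Theorem~\ref{thm:lower} keeps $h$, $L$ and $m$ of constant order and concerns only the rule~\eqref{eq:rule}. Rules with additional state have better asymptotic rates~\cite{nou16,mit21}, and we have not studied their learning times.

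\begin{thebibliography}{99}
\bibitem{deg74} M. H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, 1974.
\bibitem{jad12} A. Jadbabaie, P. Molavi, A. Sandroni and A. Tahbaz-Salehi, ``Non-Bayesian social learning,'' \emph{Games Econ. Behav.}, 2012.
\bibitem{lal18} A. Lalitha, T. Javidi and A. Sarwate, ``Social learning and distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{sha16} S. Shahrampour, A. Rakhlin and A. Jadbabaie, ``Distributed detection: Finite-time analysis and impact of network topology,'' \emph{IEEE Trans. Autom. Control}, 2016.
\bibitem{nou15} A. Nedi\'c, A. Olshevsky and C. A. Uribe, ``Nonasymptotic convergence rates for cooperative learning over time-varying directed graphs,'' \emph{Proc. ACC}, 2015. arXiv:1410.1977.
\bibitem{nou17} A. Nedi\'c, A. Olshevsky and C. A. Uribe, ``Fast convergence rates for distributed non-Bayesian learning,'' \emph{IEEE Trans. Autom. Control}, 2017. arXiv:1508.05161.
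\bibitem{nou17b} A. Nedi\'c, A. Olshevsky and C. A. Uribe, ``Distributed learning for cooperative inference,'' arXiv:1704.02718.
\bibitem{nou16} A. Nedi\'c, A. Olshevsky and C. A. Uribe, ``Network independent rates in distributed learning,'' \emph{Proc. ACC}, 2016. arXiv:1509.08574.
\bibitem{mit21} A. Mitra, J. A. Richards and S. Sundaram, ``A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine-resilience,'' \emph{IEEE Trans. Autom. Control}, 2021. arXiv:1907.03588.
\bibitem{hua24} B. Huang and I-H. Wang, ``On the price of decentralization in decentralized detection,'' arXiv:2409.00728.
\bibitem{ouk26} S. Oukaci, P. Rodr\'iguez Farr\'es and J. Cerquides, ``Non-Bayesian social learning with heterogeneous and time-varying aggregation rules,'' arXiv:2610.13611.
\bibitem{tou14} B. Touri and A. Nedi\'c, ``Product of random stochastic matrices,'' \emph{IEEE Trans. Autom. Control}, 2014.
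\bibitem{how20} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon, ``Time-uniform Chernoff bounds via nonnegative supermartingales,'' \emph{Probab. Surveys}, 2020.
\bibitem{erv15} T. van Erven, P. Gr\"unwald, N. Mehta, M. Reid and R. Williamson, ``Fast rates in statistical and online learning,'' \emph{J. Mach. Learn. Res.}, 2015.
\bibitem{lov90} L. Lov\'asz and M. Simonovits, ``The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume,'' \emph{Proc. FOCS}, 1990.
\bibitem{ned09} A. Nedi\'c, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, 2009.
\bibitem{cha20} B. Charron-Bost, ``Geometric bounds for convergence rates of averaging algorithms,'' arXiv:2007.04837.
\bibitem{shi21} N. Shimizu and T. Shiraga, ``Reversible random walks on dynamic graphs,'' arXiv:2102.08002.
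\bibitem{non10} Y. Nonaka, H. Ono, K. Sadakane and M. Yamashita, ``The hitting and cover times of Metropolis walks,'' \emph{Theoret. Comput. Sci.}, 2010.
\bibitem{sau19} T. Sauerwald and L. Zanetti, ``Random walks on dynamic graphs: Mixing times, hitting times, and return probabilities,'' \emph{Proc. ICALP}, 2019. arXiv:1903.01342.
\bibitem{sen06} E. Seneta, \emph{Non-negative Matrices and Markov Chains}, Springer, 2006.
\bibitem{lev17} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed., AMS, 2017.
\end{thebibliography}

\end{document}
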